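\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{algorithm,algorithmic,enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Complexity of local minimization for trimmed-regularized reformulation of sparse least trimmed squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse least trimmed squares has an exact trimmed-regularized reformulation, on which the proximal gradient method converges to a local minimizer.
This paper determines how hard it is to compute such a point.
Without the sparsity penalty, it can be done in polynomial time.
With the $\ell_1$ penalty, the task is PLS-complete, and tuning does not help.
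We construct data on which every approximate stationary point encodes a locally optimal cut of a given graph, simultaneously for all retained fractions between $51\%$ and $99\%$ and for all penalty levels and reformulation weights in prescribed ranges.
The hardness extends to the elastic net, SCAD, and MCP.
For the $\ell_1$ penalty, it disappears if the trimmed regularizer is replaced by its separable counterpart or by a hard constraint.
\end{abstract}

\section{Introduction}\label{sec:intro}
A few aberrant samples can ruin a least squares fit.
The least trimmed squares (LTS) of \citet{rousseeuw1984} guards against them by fitting only $h$ of the $n$ samples.
Given $y\in\mathbb{R}^n$ and $X\in\mathbb{R}^{n\times d}$, its sparse version (SLTS), due to \citet{alfons2013}, is
\begin{equation}\label{problem:SLTS}
    \underset{\beta_0,\beta}{\mbox{minimize}}\quad \frac14T_h(y-\beta_0\bm1-X\beta)+\lambda\|\beta\|_1,
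\end{equation}
where $T_h(r)$ is the sum of the $h$ smallest values among $r_1^2,\ldots,r_n^2$.
The usual algorithms alternate between selecting $h$ samples and refitting them \citep{rousseeuw2006,alfons2013}.
To avoid solving a LASSO problem at each step, \citet{yagishita2024} introduced the sparse trimmed-regularized least squares (STRLS)
\begin{equation}\label{problem:STRLS}
    \underset{\beta_0,\beta,\alpha}{\mbox{minimize}}\quad \frac12\|y-\beta_0\bm1-X\beta-\alpha\|_2^2+\frac12T_h(\alpha)+\lambda\|\beta\|_1.
\end{equation}
Eliminating $\alpha$ gives back \eqref{problem:SLTS}.
The main theorem of \citep{yagishita2024} states that the proximal gradient method (PGM) converges linearly to a local minimizer of \eqref{problem:STRLS}, at a rate depending on the data.
For the LASSO, a slow rate is a defect of the method only, since an exact solution can be computed in polynomial time.
Can a local minimizer of the STRLS also be computed in polynomial time?

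The NP-hardness of the LTS \citep{bernholt2006} and recent exact algorithms \citep{meng2026} concern global solutions and do not answer this question.
The hardness of finding local solutions is known for other problems, including quadratic programming \citep{ahmadi2022} and $k$-means with single-point moves \citep{manthey2023}.
The STRLS, however, has a feature that works against hardness.
At its local minimizers, a retained residual may be almost twice as large as a trimmed one.
Near-ties between residuals therefore never have to be resolved.
In addition, a statistician is rarely committed to one exact value of $h$ or $\lambda$.

This paper shows that the answer is decided by the penalty.
For $\lambda=0$, the factor of two leads to a polynomial-time algorithm.
For $\lambda>0$, the problem is complete for the class PLS of polynomial local search problems \citep{johnson1988}.
Our main theorem is considerably stronger than completeness.
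The factor of two may be replaced by any constant, the solver may choose $\lambda$ from any fixed compact interval in $(0,\infty)$, and it may choose $h$ anywhere between, say, $0.51n$ and $0.99n$.
Even an approximate stationary point then remains PLS-hard to find.
We know of no published lower bound of this kind for trimmed regression.
The nearest analogue is the theorem of \citet{skopalik2008} that approximate equilibria of congestion games are PLS-hard for every approximation factor.
Our construction is different, and uses error-correcting codes to withstand the deletion of almost half of the data.

After fixing notation, we describe the stationary points of the reformulation in Section \ref{sec:local}.
Section \ref{sec:complexity} states the complexity results and extends the lower bound to other penalties.
Section \ref{sec:variants} treats two neighboring models that are tractable, and Section \ref{sec:conclusion} gives closing remarks.

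\subsection{Notation and Preliminaries}
We write $[n]=\{1,\ldots,n\}$, $\theta=(\beta_0,\beta)$, $Z=(\bm1,X)$, and $r=y-Z\theta$.
The subscript $\Lambda\subset[n]$ selects rows, and a minimum over the empty set is $\infty$.
The LASSO objective on $\Lambda$ and its optimal value are
\[
    F_\Lambda(\theta)\coloneqq\frac14\|r_\Lambda\|_2^2+\lambda\|\beta\|_1,\qquad f(\Lambda)\coloneqq\min_\theta F_\Lambda(\theta).
\]
Inputs are rational numbers in binary.
Since convex quadratic programs are solvable exactly in polynomial time \citep{kozlov1980}, so is the minimization of $F_\Lambda$.

The limiting subdifferential is denoted by $\partial$.
A point is \emph{$\varepsilon$-stationary} for a function if the function has a limiting subgradient of norm at most $\varepsilon$ there.
Local minimizers are $0$-stationary, and the stopping rule of the PGM in \citep{yagishita2024} certifies $\varepsilon$-stationarity.

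For a graph on $[m]$ with nonnegative integer weights $w_{ll'}$ and a cut $z\in\{0,1\}^m$, let $g(z)$ be the total weight of the edges with $z_l=z_{l'}$.
The cut is \emph{locally optimal} if no change of one coordinate decreases $g$.
Finding a locally optimal cut is PLS-complete \citep{schaffer1991}.
Thus, a polynomial-time algorithm for it would solve every problem in PLS in polynomial time.

\section{Stationary points of trimmed-regularized reformulation}\label{sec:local}
The STRLS belongs to a one-parameter family of reformulations.
For $\kappa>1$, let
\begin{equation}\label{problem:kappa}
    L_\kappa(\theta,\alpha)\coloneqq\frac{\kappa}{4(\kappa-1)}\|r-\alpha\|_2^2+\frac\kappa4T_h(\alpha)+\lambda P(\beta),
\end{equation}
where $P=\|\cdot\|_1$ unless stated otherwise.
Problem \eqref{problem:STRLS} is the case $\kappa=2$.
As in \citep{yagishita2024}, $L_\kappa$ is the minimum over $|\Lambda|=h$ of the pieces obtained by replacing $T_h(\alpha)$ with $\|\alpha_\Lambda\|_2^2$.
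For fixed $\theta$, such a piece has minimum value $F_\Lambda(\theta)$, attained at
\begin{equation}\label{eq:lift}
    \alpha_i=r_i/\kappa\quad(i\in\Lambda),\qquad \alpha_j=r_j\quad(j\notin\Lambda).
\end{equation}
Hence every $\kappa$ gives the optimal solutions of the SLTS.
The local solutions, in contrast, depend on $\kappa$.

\begin{proposition}\label{prop:local}
Let $\lambda\ge0$ and $\kappa>1$.
\begin{enumerate}[(i)]
\item Suppose that $|\Lambda|=h$, that $\theta$ minimizes $F_\Lambda$, and that
\begin{equation}\label{eq:stop}
    r_\Lambda=0\qquad\mbox{or}\qquad\max_{i\in\Lambda}|r_i|<\kappa\min_{j\notin\Lambda}|r_j|.
\end{equation}
Then $(\theta,\alpha)$ with $\alpha$ given by \eqref{eq:lift} is a local minimizer of $L_\kappa$.
\item Let $P$ be any continuous function, and let $(\theta,\alpha)$ be $\varepsilon$-stationary for $L_\kappa$.
Then there are $\Lambda$ of size $h$ and $s\in\partial P(\beta)$ such that
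\[
    \Big\|-\frac12Z_\Lambda^\top r_\Lambda+(0,\lambda s)\Big\|_2\le(1+\|Z\|_2)\varepsilon,\qquad
    \max_{i\in\Lambda}|r_i|\le\kappa\Big(\min_{j\notin\Lambda}|r_j|+2\varepsilon\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The point minimizes the piece indexed by $\Lambda$.
Under the strict inequality in \eqref{eq:stop}, we have $|\alpha_i|<|\alpha_j|$ for $i\in\Lambda$ and $j\notin\Lambda$, so this piece coincides with $L_\kappa$ nearby.
If $r_\Lambda=0$, the optimality condition for $\theta$ gives $\lambda\beta=0$.
Then $L_\kappa(\theta,\alpha)=0$, which is the global minimum.

(ii) A Fr\'echet subgradient of a minimum of finitely many smooth functions is the gradient of each active one.
Passing to the limit, each element of $\partial T_h(\alpha)$ is the gradient of $\|\alpha_\Lambda\|_2^2$ for some active $\Lambda$.
Put $u=\frac{\kappa}{2(\kappa-1)}(r-\alpha)$.
By the sum rules \citep[Exercise 8.8, Proposition 10.5]{rockafellar2009}, a subgradient $(v_\theta,v)$ of $L_\kappa$ satisfies, for some active $\Lambda$ and $s\in\partial P(\beta)$,
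\[
    v_\theta=-Z^\top u+(0,\lambda s),\qquad v_i=-u_i+\frac\kappa2\alpha_i\quad(i\in\Lambda),\qquad v_j=-u_j\quad(j\notin\Lambda).
\]
Solving these equations gives
\[
    u_i=\frac{r_i}2-\frac{v_i}\kappa,\qquad \kappa\alpha_i=r_i+2\Big(1-\frac1\kappa\Big)v_i,\qquad \alpha_j=r_j+2\Big(1-\frac1\kappa\Big)v_j.
\]
Both claims follow from $\|(v_\theta,v)\|_2\le\varepsilon$ and $|\alpha_i|\le|\alpha_j|$.
\end{proof}

For example, take $X=0$, $y=(-3,3,2)$, and $h=2$.
Then $\Lambda=\{1,2\}$ and $\theta=0$ give a local minimizer of the STRLS, although increasing $\beta_0$ decreases the SLTS objective.

\section{Complexity of STRLS}\label{sec:complexity}
Proposition \ref{prop:local} suggests exchanging samples only while their residuals differ by a factor of at least $\kappa$.
This is Algorithm \ref{alg:exchange}.

\begin{algorithm}[H]
\caption{Exchange method for \eqref{problem:kappa}}\label{alg:exchange}
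\begin{algorithmic}
\STATE {\bfseries Input:} $\Lambda\subset[n]$ with $|\Lambda|=h$.
\STATE Compute a minimizer $\theta$ of $F_\Lambda$.
\WHILE{\eqref{eq:stop} fails}
\STATE Choose $i\in\Lambda$ with the largest $|r_i|$ and $j\notin\Lambda$ with the smallest $|r_j|$.
\STATE Set $\Lambda\leftarrow(\Lambda\setminus\{i\})\cup\{j\}$ and compute a minimizer $\theta$ of $F_\Lambda$.
\ENDWHILE
\STATE {\bfseries Output:} $(\theta,\alpha)$ with $\alpha$ given by \eqref{eq:lift}.
\end{algorithmic}
\end{algorithm}

Evaluating the new LASSO objective at the old $\theta$ shows that an exchange decreases $f$ by at least
\begin{equation}\label{eq:decrease}
    \frac{1-\kappa^{-2}}4\max_{i\in\Lambda}r_i^2>0.
\end{equation}
Without a penalty, this is at least a fraction $(1-\kappa^{-2})/h$ of $f(\Lambda)$.
The geometric improvement argument of approximate local search \citep{orlin2004} then yields an exact local minimizer.
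All theorems are proved in Appendix \ref{sec:proofs}.

\begin{theorem}\label{thm:easy}
Let $\lambda=0$, and let the entries of $X$ and $y$ be integers of absolute value at most $Q$, where $Q\ge1$.
From any initial set, Algorithm \ref{alg:exchange} returns a local minimizer of $L_\kappa$ after at most
\[
    1+\frac{h(d+2)\log(hQ^2)}{1-\kappa^{-2}}
\]
exchanges.
In particular, it runs in polynomial time for each fixed rational $\kappa>1$.
\end{theorem}

The main result shows that the penalty removes this advantage for all algorithms.

\begin{theorem}\label{thm:hard}
Fix rational numbers $\overline\kappa>1$, $0<\rho<1/4$, and $0<\underline\lambda\le\overline\lambda$.
From a weighted graph on $[m]$, one can compute in polynomial time data $(X,y)$, a number $\varepsilon>0$, and $m$ linear forms in $\beta$ with the following property.
For all
\begin{equation}\label{eq:ranges}
    1<\kappa\le\overline\kappa,\qquad \underline\lambda\le\lambda\le\overline\lambda,\qquad \Big(\frac12+\rho\Big)n\le h\le(1-\rho)n,
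\end{equation}
and at every $\varepsilon$-stationary point of $L_\kappa$, rounding the linear forms to the nearest integers gives a locally optimal cut.
\end{theorem}

\begin{corollary}\label{cor:PLS}
For each fixed rational $\lambda>0$, computing a local minimizer of the STRLS is PLS-complete, even if $h=\lfloor0.75n\rfloor$.
\end{corollary}

\begin{proof}
Hardness follows from Theorem \ref{thm:hard}.
For membership, take the sets of size $h$ as solutions and $f$ as the cost.
Let the only neighbor of a set be its successor in Algorithm \ref{alg:exchange}, if there is one, with a fixed polynomial-time LASSO solver and fixed tie-breaking.
The costs are rational numbers of polynomial size.
By \eqref{eq:decrease}, a locally optimal set satisfies \eqref{eq:stop}.
\end{proof}

Unless all of PLS is solvable in polynomial time, no method can therefore guarantee $\varepsilon$-stationarity for the STRLS in time polynomial in the input size and $\log(1/\varepsilon)$.
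This includes methods that use restarts or second-order steps, and methods that follow a path in $h$, $\lambda$, or $\kappa$ and stop anywhere in \eqref{eq:ranges}.

The idea of the proof is as follows.
Each cut is encoded by a codeword, and each codeword \emph{hits} a small fraction of the samples.
Call a codeword available for $\Lambda$ if one of its neighbors hits no sample in $\Lambda$.
One default codeword is always available.
The kink of the $\ell_1$ norm supplies nonnegativity constraints, through which the LASSO on $\Lambda$ solves a linear program.
For every $\Lambda$ of admissible size, this program selects the best available codeword $z$.
The samples hit by $z$ receive large residuals, while most samples receive small ones.
At a stationary point, Proposition \ref{prop:local} then forbids $\Lambda$ to contain a sample hit by $z$.
Consequently all neighbors of $z$ are available, and none of them is better than $z$.

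\subsection{Extension to general sparsity-inducing penalties}
For general penalties, \citep{yagishita2024} establishes subsequential convergence of the PGM to stationary points.
Our lower bound depends essentially only on the shape of the penalty at the origin.

\begin{theorem}\label{thm:general}
Let $P(\beta)=\sum_j\psi(|\beta_j|)$ for a fixed function $\psi:[0,\infty)\to[0,\infty)$ such that
\begin{enumerate}[(i)]
\item $\psi$ is continuous and nondecreasing;
\item $\psi$ is continuously differentiable near $0$, and $\psi'(x)=1+O(x)$ as $x\searrow0$.
\end{enumerate}
Then Theorem \ref{thm:hard} holds with this $P$.
\end{theorem}

With fixed shape parameters and the slope at zero normalized to one, this covers the elastic net, SCAD, MCP, capped $\ell_1$, and log-sum penalties.

\section{Tractable variants}\label{sec:variants}
The STRLS differs from the penalized mean-shift model of \citet{she2011} in that its regularizer for $\alpha$ is not separable.
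This difference is essential for hardness.
For $\tau>0$, consider the separable counterpart
\begin{equation}\label{problem:separable}
    \underset{\theta,\alpha}{\mbox{minimize}}\quad\frac12\|r-\alpha\|_2^2+\frac12\sum_{i=1}^n\min\{\alpha_i^2,\tau^2\}+\lambda\|\beta\|_1.
\end{equation}

\begin{proposition}\label{prop:separable}
A local minimizer of \eqref{problem:separable} can be found by solving at most $2n+1$ LASSO problems.
\end{proposition}

\begin{proof}
The objective is a minimum of convex pieces indexed by all $\Lambda\subset[n]$, whose optimal values are $f(\Lambda)+\tau^2(n-|\Lambda|)/2$.
A piece is minimized by a minimizer of $F_\Lambda$ together with \eqref{eq:lift} for $\kappa=2$.
If $|r_i|<2\tau$ on $\Lambda$ and $|r_j|>\tau$ off $\Lambda$, it is the only active piece there, and we have a local minimizer.
Otherwise, moving an offending index into or out of $\Lambda$ lowers the optimal value by at least $\tau^2/4$.
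Starting from $\Lambda=\emptyset$, whose value is $n\tau^2/2$, at most $2n$ moves are possible.
\end{proof}

If the final $\Lambda$ is nonempty, the output is also a local minimizer of the STRLS with $h=|\Lambda|$.
One might hope to steer $|\Lambda|$ toward a useful value by tuning $\tau$.
By Theorem \ref{thm:hard}, even steering it into $[0.51n,0.99n]$ would solve a PLS-complete problem.

The second variant is the limit $\kappa\to\infty$ of \eqref{problem:kappa}, namely
\begin{equation}\label{problem:constrained}
    \underset{\theta,\alpha}{\mbox{minimize}}\quad\frac14\|r-\alpha\|_2^2+\lambda\|\beta\|_1\qquad\mbox{subject to}\quad T_h(\alpha)=0.
\end{equation}
Although every finite $\kappa$ is hard, the limit is solved by a greedy procedure in the spirit of the forward search \citep{atkinson2000}.

\begin{proposition}\label{prop:constrained}
A local minimizer of \eqref{problem:constrained} can be found by solving at most $nh$ LASSO problems.
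\end{proposition}

\begin{proof}
Let $\Lambda_0=\emptyset$ and $\Lambda_k=\Lambda_{k-1}\cup\{i_k\}$, where $i_k\notin\Lambda_{k-1}$ is chosen to minimize $f(\Lambda_k)$.
Suppose that $f(\Lambda_k)>f(\Lambda_{k-1})$, and take any minimizer of $F_{\Lambda_k}$.
Then $r_{i_k}\neq0$, since otherwise the point would satisfy the optimality condition for $F_{\Lambda_{k-1}}$ with the same value.
For $j\notin\Lambda_k$,
\[
    f(\Lambda_k)\le f(\Lambda_{k-1}\cup\{j\})\le f(\Lambda_k)+(r_j^2-r_{i_k}^2)/4,
\]
so $r_j\ne0$.
As this holds at every minimizer, the next step also increases $f$ strictly.

Now take a minimizer of $F_{\Lambda_h}$, and set $\alpha=0$ on $\Lambda_h$ and $\alpha=r$ elsewhere.
If $f(\Lambda_h)=0$, this point is globally optimal.
Otherwise the last step increased $f$, so $\alpha$ has exactly $n-h$ nonzero entries.
All nearby feasible points have the same support, on which our point is optimal.
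\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
Local minimization of the trimmed-regularized reformulation is easy without a penalty and PLS-complete with the $\ell_1$ penalty.
The hardness persists over almost the whole usual range of $h$.
It is a worst-case statement: our instances contain exponentially large numbers, and their size is a polynomial of very high degree.
It thus does not conflict with the practical efficiency reported in \citep{yagishita2024}.
Penalties that are smooth at the origin, such as the ridge penalty, are covered by neither Theorem \ref{thm:easy} nor Theorem \ref{thm:general}, and we leave them open.

\appendix
\vspace{2em}
{\LARGE\bf\noindent Appendix}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:easy}}
By \eqref{eq:decrease}, each exchange multiplies $f$ by at most $1-(1-\kappa^{-2})/h$.
Initially $4f\le hQ^2$.
Let the columns of $Z'$ be a basis chosen from the columns of $Z_\Lambda$.
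Then $4f(\Lambda)$ is the Gram determinant of $(Z',y_\Lambda)$ divided by that of $Z'$.
Both are integers, so Hadamard's inequality gives $4f(\Lambda)\ge(hQ^2)^{-(d+1)}$ whenever $f(\Lambda)>0$.
If a $k$th exchange takes place, $f$ is positive after $k-1$ exchanges.
Hence $(k-1)(1-\kappa^{-2})/h\le(d+2)\log(hQ^2)$.
The output is a local minimizer by Proposition \ref{prop:local}.
\qed

\subsection{Proofs of Theorems \ref{thm:hard} and \ref{thm:general}}
Half of our samples, called anchors, will control the intercept and enforce linear equations.
The first lemma ensures that any fixed fraction of them suffices for this purpose.

\begin{lemma}\label{lemma:anchors}
There is a rational $c_1\in(0,1]$, depending only on $\rho$, with the following property.
Given $D$, one can list vectors $\xi_1,\ldots,\xi_N\in\mathbb{Z}^D$ in time polynomial in $D$ such that
\[
    c_1N(x^2+\|e\|_2^2)\le\sum_{i\in J'}(x+\xi_i^\top e)^2\le\sum_{i=1}^N(x+\xi_i^\top e)^2\le\frac N{c_1}(x^2+\|e\|_2^2)
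\]
for all $x\in\mathbb{R}$, $e\in\mathbb{R}^D$, and $J'\subset[N]$ with $|J'|\ge2\rho N$.
\end{lemma}

\begin{proof}
A vector $\zeta$ of $D$ four-wise independent uniform signs can be realized on an explicit uniform sample space of polynomial size \citep{alon1986}.
We have $\mathbb{E}(\zeta^\top e)^2=\|e\|_2^2$ and $\mathbb{E}(\zeta^\top e)^4\le3\|e\|_2^4$.
By the Paley--Zygmund inequality, $|\zeta^\top e|\ge\|e\|_2/\sqrt2$ with probability at least $1/12$.

Fix $k$ with $(11/12)^k+1/k\le\rho$.
List all outcomes of $\xi=\sum_{j=1}^ka_j\zeta_j$, where the $\zeta_j$ are copies of $\zeta$, the $a_j$ are uniform on $[k]$, and all are independent.
If $|\zeta_j^\top e|\ge\|e\|_2/\sqrt2$ and all variables other than $a_j$ are fixed, at most one value of $a_j$ gives $|x+\xi^\top e|<\|e\|_2/3$.
The latter event thus has probability at most $\rho$.
Writing $S$ for the sum over $J'$, we obtain $S\ge\rho N\|e\|_2^2/9$.
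Moreover, $\mathbb{E}\xi=0$ and $\mathbb{E}(\xi^\top e)^2\le k^3\|e\|_2^2$.
This gives the upper bound, and also $2\rho Nx^2\le2S+2Nk^3\|e\|_2^2\le(2+18k^3/\rho)S$.
\end{proof}

Next we recall the expander codes of \citet{sipser1996}, with a proof of the form we need.
A \emph{check} consists of a set $V\subset[\ell]$ and a linear subspace $\mathcal{C}_V\subset\mathbb{F}_2^V$.
A \emph{codeword} is a vector $z\in\mathbb{F}_2^\ell$ with $z_V\in\mathcal{C}_V$ for all checks.
We identify $\mathbb{F}_2$ with $\{0,1\}$ and write $\oplus$ for its addition.

\begin{lemma}\label{lemma:code}
There are absolute constants $D_0\ge2$ and $\gamma>0$ such that, given $m$, one can construct in time polynomial in $m$ a length $\ell\ge m$, checks of size $D_0$, and codewords $z^1,\ldots,z^m$ satisfying the following.
\begin{enumerate}[(i)]
\item The first $m$ coordinates of $z^k$ form the $k$th unit vector.
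\item Every nonempty $\Omega\subset[\ell]$ with $|\Omega|<\gamma\ell$ meets a check $V$ such that no two distinct elements of $\mathcal{C}_V$ agree on $V\setminus\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a suitable large constant $D_0$, the Ramanujan graphs of \citep{lubotzky1988} provide a $D_0$-regular graph of polynomial size with $\ell\ge3m$ edges and second eigenvalue at most $2\sqrt{D_0-1}\le D_0/40$.
By the Gilbert--Varshamov bound, there is a binary linear code of length $D_0$, rate at least $2/3$, and distance at least $D_0/20$.
Impose it on the edges at each vertex.
This amounts to at most $2\ell/3$ equations, so the codewords form a space of dimension at least $m$.
Gaussian elimination and a relabeling of coordinates give (i).

Suppose that $\Omega\ne\emptyset$ meets no check as in (ii).
Then each vertex touched by $\Omega$ lies on at least $D_0/20$ edges of $\Omega$.
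A set containing a fraction $x$ of the vertices induces average degree at most $D_0x+D_0/40$ \citep{alon1988}.
Hence at least $1/40$ of the vertices are touched, and $|\Omega|\ge\ell/800$.
Take $\gamma=1/800$.
\end{proof}

We now fix $c_2=1/(c_1\sqrt\rho)$ and integers $\mu,q,t$, in this order, such that
\begin{equation}\label{eq:constants}
    \mu\ge\overline\kappa(c_2+2),\qquad q>\max\{2\mu/c_1,\,2/\rho\},\qquad t\ge D_0,\qquad(1-\gamma/q)^t<2\rho.
\end{equation}
They do not depend on the graph.
A \emph{test} is a pair $(I,H)$ of a tuple $I\in[\ell]^t$ and a function $H:\{0,1\}^t\to[q]$.
There are polynomially many tests.
A word $z$ \emph{hits} $(I,H)$ if $H(z_I)=1$, so each word hits exactly a fraction $1/q$ of the tests.
When a tuple is used as a set, we mean the set of its entries.

The following linear program is a disjunction \citep{balas1998} of Sherali--Adams relaxations \citep{sherali1990}.
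Its vector $p\in\mathbb{R}^d$ has a coordinate $p_k(U,a)$ for each $k\in\{0,\ldots,m\}$, $U\subset[\ell]$ with $|U|\le2t$, and $a\in\{0,1\}^U$.
For $U=\emptyset$ we write $p_k(\emptyset)$.
The equations are:
\begin{enumerate}[(a)]
\item $\sum_kp_k(\emptyset)=1$;
\item $p_k(U,\cdot)$ is the marginal of $p_k(U',\cdot)$ whenever $U\subset U'$;
\item $p_k(V,a)=0$ for each check $V$ and $a\notin\mathcal{C}_V$;
\item $p_0(U,a)=0$ whenever $a$ has a nonzero entry.
\end{enumerate}
After deleting redundant equations, we write them as $Ap=b$, where $A$ has full row rank and entries in $\{0,\pm1\}$.
By (a) and (b), $\bm1^\top p$ is constant on $\{Ap=b\}$.

A \emph{state} is either a pair $(z,k)$ of a codeword and an index $k\in[m]$, or the pair $(0,0)$.
We identify it with the solution of $Ap=b$ that has $p_k(U,z_U)=1$ for all $U$ and all other coordinates zero.
Its cost is
\[
    (m+1)\Big(2^\ell g(z)+\sum_{j=1}^\ell2^{j-1}z_j\Big)+k,
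\]
where $g(z)$ refers to the first $m$ coordinates.
Distinct states have distinct costs, and a smaller $g$ implies a smaller cost.
The cost is the value of a linear form $G(p)=\sum_{j=1}^dG_jp_j$ with nonnegative integer coefficients, which involves only coordinates with $|U|\le2$.

Apply Lemma \ref{lemma:anchors} with $D=\operatorname{rank}A+d$.
By repeating the anchors evenly and the tests evenly, we may assume that both lists have length $N$.
This preserves the inequalities of the lemma.
For a test $i=(I,H)$, define
\[
    R_i(p)\coloneqq\sum_{k=0}^m\ \sum_{a:\,H(a_I)=1}p_k(I,a),\qquad
    S_i(p)\coloneqq\sum_{k=1}^m\ \sum_{a:\,H(a_I\oplus z^k_I)=1}p_k(I,a).
\]
At a state $(z,k)$, $R_i$ indicates whether $z$ hits $i$.
Likewise, $S_i$ indicates whether $z\oplus z^k$ hits $i$ if $k\ge1$, and is zero if $k=0$.
For a set $J$ of tests, let
\[
    \mathcal{F}_J\coloneqq\{p\mid Ap=b,\ p\ge0,\ S_i(p)\le0\ (i\in J)\}.
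\]
This polytope always contains the state $(0,0)$.
The next lemma shows that the relaxation is exact for every large $J$.
The idea of fixing a few coordinates and propagating is borrowed from the rounding of hierarchies \citep{barak2011} and the list recovery of expander codes \citep{hemenway2018}.

\begin{lemma}\label{lemma:exact}
If $|J|\ge2\rho N$, then $G$ has a unique minimizer $p^J$ on $\mathcal{F}_J$, and $p^J$ is a state $(z,k)$.
If $z$ hits no test in $J$, then $(z_1,\ldots,z_m)$ is a locally optimal cut.
\end{lemma}

\begin{proof}
Take $p\in\mathcal{F}_J$ and $k\ge1$ with $p_k(\emptyset)>0$.
Let $\Sigma(U)$ be the support of $p_k(U,\cdot)$.
It is nonempty, and it is the projection of $\Sigma(U')$ when $U\subset U'$.
If $(I,H)\in J$, then $H(a_I\oplus z^k_I)\ne1$ for all $a\in\Sigma(I)$.
Counting such functions $H$ gives, for a uniformly random tuple $I$,
\begin{equation}\label{eq:count}
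    2\rho\le\mathbb{E}\,(1-1/q)^{|\Sigma(I)|}.
\end{equation}
Say that $U$ \emph{determines} $j$ if each element of $\Sigma(U)$ has only one extension in $\Sigma(U\cup\{j\})$.
Suppose that every $U$ with $|U|<t$ left at least $\gamma\ell$ coordinates undetermined.
Reveal the entries of $I$ one at a time.
The size of the support never decreases, and at each step it increases with conditional probability at least $\gamma$.
The right-hand side of \eqref{eq:count} would be at most $(1-\gamma/q)^t$, contrary to \eqref{eq:constants}.
Thus, for some $U_0$ with $|U_0|<t$, the set $\Omega$ of undetermined coordinates has size less than $\gamma\ell$.

If $\Omega\ne\emptyset$, take $V$ from Lemma \ref{lemma:code} (ii).
For an element of $\Sigma(U_0\cup V)$, the values on $U_0$ fix those on $V\setminus\Omega$.
By (c), they then fix all values on $V$, which contradicts $V\cap\Omega\ne\emptyset$.
Therefore $U_0$ determines all coordinates.
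Each $a\in\Sigma(U_0)$ thus defines a word $z(a)$, and taking the marginal from $U_0\cup U$ gives
\begin{equation}\label{eq:mixture}
    p_k(U,a')=\sum_{a\in\Sigma(U_0):\,z(a)_U=a'}p_k(U_0,a)\qquad(|U|\le t).
\end{equation}
Applying \eqref{eq:mixture} to the checks shows that each $z(a)$ is a codeword.
Applying it to the tests in $J$ shows that $(z(a),k)\in\mathcal{F}_J$.

Blocks with $p_k(\emptyset)=0$ vanish, and the block $k=0$ is a multiple of the state $(0,0)$.
Consequently, on the coordinates with $|U|\le t$, the vector $p$ agrees with a convex combination of states in $\mathcal{F}_J$.
In particular, $G(p)$ is at least the cost of the unique cheapest state $p^J$ in $\mathcal{F}_J$.
In the case of equality, $p$ agrees with $p^J$ for $|U|\le1$.
Then $p=p^J$ by (b) and nonnegativity.

Finally, let $p^J=(z,k)$, where $z$ hits no test in $J$.
For each $l\in[m]$, the state $(z\oplus z^l,l)$ belongs to $\mathcal{F}_J$.
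Hence $g(z\oplus z^l)\ge g(z)$, which is local optimality by Lemma \ref{lemma:code} (i).
\end{proof}

We next build the linear program into a penalty and residuals.
Let $\overline\omega=\lceil\overline\lambda/\underline\lambda\rceil$ and
\[
    K=d\cdot d!\,(\max_jG_j)^d,\qquad\Gamma=K(1+2\mu^2N),\qquad M=8\overline\omega\Gamma K^2/c_1,\qquad B=2\mu MN.
\]
These numbers have polynomial bit length.
Define
\[
    \Pi(p)\coloneqq\sum_{j=1}^d(B+\Gamma G_j)|p_j|,\qquad\varphi_i(p)\coloneqq1+\mu R_i(p)+MS_i(p).
\]

\begin{lemma}\label{lemma:sharp}
Let $|J|\ge2\rho N$, $\omega\in[1,\overline\omega]$, and $v_i\in[c_1/4,2\mu]$ for $i\in J$.
Every solution of $Ap=b$ satisfies
\[
    \omega\big(\Pi(p)-\Pi(p^J)\big)+\sum_{i\in J}v_i\big(\varphi_i(p)-\varphi_i(p^J)\big)\ge\|p-p^J\|_1.
\]
\end{lemma}

\begin{proof}
With $(x)_+=\max\{x,0\}$, put $\Delta=\|p-p^J\|_1$, $\nu=\sum_j(-p_j)_+$, and $S=\sum_{i\in J}(S_i(p))_+$.
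We first derive an explicit Hoffman bound \citep{hoffman1952}.
Write the constraints of $\mathcal{F}_J$ and the condition $G(\cdot)\le G(p^J)$ as a system of inequalities.
By Lemma \ref{lemma:exact}, its only solution is $p^J$.
If $A_0$ consists of the rows active there, then $A_0u\le0$ implies $u=0$.
Hence $\{u\mid A_0u\le\bm1\}$ is a polytope, and its vertices have $\ell_1$ norm at most $K$ by Cramer's rule.
By homogeneity,
\[
    \Delta\le K\big(\nu+S+(G(p)-G(p^J))_+\big).
\]
It follows that
\begin{equation}\label{eq:hoffman}
    G(p)-G(p^J)\ge\Delta/K-2K^2(\nu+S).
\end{equation}
Indeed, this is immediate if $G(p)\ge G(p^J)$.
Otherwise, combine $\Delta\le K(\nu+S)$ with $G(p)-G(p^J)\ge-K\Delta$.

Since $\bm1^\top p=\bm1^\top p^J$ and $G_j\ge0$, we have $\Pi(p)-\Pi(p^J)\ge2B\nu+\Gamma(G(p)-G(p^J))$.
For $i\in J$, we also have $|R_i(p)-R_i(p^J)|\le\Delta$, $S_i(p)\ge-\nu$, and $S_i(p^J)=0$.
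By \eqref{eq:hoffman}, the left-hand side of the claim is at least
\[
    \Big(\frac\Gamma K-2\mu^2N\Big)\Delta+\Big(\frac{c_1M}4-2\overline\omega\Gamma K^2\Big)S+\big(2B-2\mu MN-2\overline\omega\Gamma K^2\big)\nu.
\]
The three coefficients are one, zero, and nonnegative, respectively.
\end{proof}

The regression problem has $n=2N$ samples and coefficients $\beta_j=(B+\Gamma G_j)p_j$, so that $\|\beta\|_1=\Pi(p)$.
Split each anchor vector as $\xi_i=(\xi_i',\xi_i'')$ with $\xi_i''\in\mathbb{Z}^d$.
For an integer $W\ge1$, prescribe the residuals
\begin{equation}\label{eq:data}
    r_i=\begin{cases}
    \varphi_i(p)-\beta_0&\mbox{for a test }i,\\
    -\beta_0-W\xi_i'^\top(Ap-b)-W^{-1}\xi_i''^\top p&\mbox{for an anchor }i.
    \end{cases}
\end{equation}
They are affine in $(\beta_0,\beta)$ with coefficient $-1$ on $\beta_0$, and so define rational data $(X,y)$.
For $l\in[m]$, let $\chi_l(\beta)=\sum_kp_k(\{l\},1)$.
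This linear form has coefficients in $[0,1]$ and equals $z_l$ at a state $(z,k)$.

\begin{lemma}\label{lemma:lasso}
One can choose $W$ in polynomial time so that the following holds for all $\omega\in[1,\overline\omega]$ and all $\Lambda$ with $(\frac12+\rho)n\le|\Lambda|\le(1-\rho)n$.
The matrix $Z_\Lambda$ has full column rank.
If the minimizer of $E_\Lambda(\theta)\coloneqq\frac12\|r_\Lambda\|_2^2+\omega\|\beta\|_1$ satisfies
\begin{equation}\label{eq:stable}
    \max_{i\in\Lambda}|r_i|\le\overline\kappa\Big(\min_{j\notin\Lambda}|r_j|+1\Big),
\end{equation}
then $(\chi_1(\beta),\ldots,\chi_m(\beta))$ is within $1/4$ of a locally optimal cut in the maximum norm.
\end{lemma}

\begin{proof}
Let $J$ and $J'$ be the sets of tests and anchors in $\Lambda$.
Each has at least $2\rho N$ elements.
By Lemma \ref{lemma:anchors}, a vector in the kernel of $Z_{J'}$ has $(\beta_0,WAp,p/W)=0$.
This proves the rank assertion.
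Write $p^J=(z,k)$.

We first describe the residuals that appear as $W\to\infty$.
Treating $e$ as a free vector, let $\hat r(\beta_0,e,p)$ have entries $\varphi_i(p)-\beta_0$ on the tests and $-\beta_0-\xi_i'^\top e$ on the anchors.
Let $(\beta_0^*,e^*)$ minimize $\|\hat r_\Lambda(\beta_0,e,p^J)\|_2^2$, and put $r^*=\hat r(\beta_0^*,e^*,p^J)$.
Minimizing over $e$ turns the contribution of $J'$ into $N'\beta_0^2$, where $c_1N\le N'\le N$ by Lemma \ref{lemma:anchors}.
Hence
\[
    \beta_0^*=\frac{\sum_{i\in J}\varphi_i(p^J)}{|J|+N'}.
\]
For $i\in J$, the value $\varphi_i(p^J)$ is $1+\mu$ if $z$ hits $i$, and $1$ otherwise.
Thus $\beta_0^*>0$, and \eqref{eq:constants} gives
\[
    1-\beta_0^*\ge\frac{N'-\mu N/q}{2N}\ge\frac{c_1}4.
\]
It follows that
\begin{equation}\label{eq:retained}
    c_1/4\le r_i^*\le2\mu\quad\mbox{for all }i\in J,\qquad r_i^*>\mu\quad\mbox{if $z$ hits }i\in J.
\end{equation}
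Since $\|r^*_{J'}\|_2^2=N'(\beta_0^*)^2\le N$, Lemma \ref{lemma:anchors} bounds the sum of $(r_i^*)^2$ over all anchors by $N/c_1^2$.
So at most $\rho N$ anchors have $|r_i^*|>c_2$.
Moreover, all but at most $2N/q<\rho N$ tests have $r_i^*=1-\beta_0^*\in(0,c_2)$.
As at least $2\rho N$ samples are trimmed,
\begin{equation}\label{eq:trimmed}
    \min_{j\notin\Lambda}|r_j^*|\le c_2.
\end{equation}

Next, we show that the actual residuals are close to $r^*$.
In this proof, $C$ denotes bounds of the form $2^{\mathrm{poly}}$ in the encoding length of the graph.
They may change from line to line, but do not depend on $\Lambda$, $\omega$, or $W$.
The norm of $A^+=A^\top(AA^\top)^{-1}$ and the Lipschitz constants of $\Pi$ and $\hat r$ obey such bounds.
Put $E^*=\frac12\|r^*_\Lambda\|_2^2+\omega\Pi(p^J)$.
Evaluating $E_\Lambda$ at $\beta_0^*$ and $p^J+A^+e^*/W$ gives
\begin{equation}\label{eq:upper}
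    \min E_\Lambda\le E^*+C/W.
\end{equation}
Let $(\beta_0,p)$ be the minimizer, $r$ its residual, and $e=W(Ap-b)$.
By \eqref{eq:upper}, $\|p\|_1$ and $\|r_\Lambda\|_2$ are at most $C$.
By Lemma \ref{lemma:anchors}, so are $|\beta_0|$ and $\|e\|_2$.
Set $\bar p=p-A^+e/W$ and $\bar r=\hat r(\beta_0,e,\bar p)$.
Then $A\bar p=b$ and $\|p-\bar p\|_1+\|r-\bar r\|_2\le C/W$.
The normal equations for $(\beta_0^*,e^*)$ yield
\[
    \frac12\|\bar r_\Lambda\|_2^2=\frac12\|r^*_\Lambda\|_2^2+\sum_{i\in J}r_i^*\big(\varphi_i(\bar p)-\varphi_i(p^J)\big)+\frac12\|\bar r_\Lambda-r^*_\Lambda\|_2^2.
\]
By \eqref{eq:retained}, Lemma \ref{lemma:sharp} applies with $v_i=r_i^*$, and hence
\[
    \min E_\Lambda\ge E^*+\frac12\|\bar r_\Lambda-r_\Lambda^*\|_2^2+\|\bar p-p^J\|_1-C/W.
\]
In view of \eqref{eq:upper}, the two middle terms are at most $C/W$.
Lemma \ref{lemma:anchors} then bounds $|\beta_0-\beta_0^*|+\|e-e^*\|_2$ by $C/\sqrt W$.
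For a suitable $W=2^{\mathrm{poly}}$, we conclude that
\begin{equation}\label{eq:close}
    \|r-r^*\|_\infty\le1/4,\qquad\|p-p^J\|_1\le1/4.
\end{equation}

Lastly, assume \eqref{eq:stable}.
If $z$ hit a test in $J$, then \eqref{eq:retained}, \eqref{eq:trimmed}, and \eqref{eq:close} would give $\mu-1/4<\overline\kappa(c_2+5/4)$, contrary to \eqref{eq:constants}.
By Lemma \ref{lemma:exact}, $(z_1,\ldots,z_m)$ is therefore locally optimal.
By \eqref{eq:close}, $|\chi_l(\beta)-z_l|\le1/4$ for all $l$.
\end{proof}

It remains to rescale the data so that the coefficients lie where $P$ resembles the $\ell_1$ norm.

\begin{proof}[Proofs of Theorems \ref{thm:hard} and \ref{thm:general}]
Theorem \ref{thm:hard} is the case $\psi(x)=x$, so we treat a general $\psi$.
Denote the data of Lemma \ref{lemma:lasso} by $(\tilde X,\tilde y)$, and let $\tilde Z=(\bm1,\tilde X)$.
Now that $W$ is fixed, $C$ denotes bounds of the form $2^{\mathrm{poly}}$ that are independent of $\Lambda$, of the parameters in \eqref{eq:ranges}, and of $\delta$ below.
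Each admissible $\tilde Z_\Lambda$ has full column rank and rational entries of polynomial size.
Bounding the determinant and the trace shows that all eigenvalues of $\tilde Z_\Lambda^\top\tilde Z_\Lambda$ are at least a common $\sigma=2^{-\mathrm{poly}}$.
In particular, $E_\Lambda$ is $\sigma$-strongly convex.

For a rational $\delta\in(0,1/2]$, define the data and a change of variables by
\[
    y=\delta\tilde y,\qquad X=\frac{2\underline\lambda}\delta\tilde X,\qquad\beta_0=\delta\tilde\beta_0,\qquad\beta=\frac{\delta^2}{2\underline\lambda}\tilde\beta.
\]
Then $r=\delta\tilde r$, where $\tilde r=\tilde y-\tilde Z\tilde\theta$.
Take any parameters in \eqref{eq:ranges}, put $\omega=\lambda/\underline\lambda$, and consider an $\varepsilon$-stationary point.
If $\varepsilon=\delta^3/C$ with $C$ large enough, Proposition \ref{prop:local} (ii) provides $\Lambda$ of size $h$ and $s\in\partial P(\beta)$ with
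\begin{equation}\label{eq:scaled}
    \|-\tilde Z_\Lambda^\top\tilde r_\Lambda+(0,\omega s)\|_2\le\delta,\qquad
    \max_{i\in\Lambda}|\tilde r_i|\le\overline\kappa\Big(\min_{j\notin\Lambda}|\tilde r_j|+\delta\Big).
\end{equation}
Since $\psi$ is nondecreasing, $s^\top\tilde\beta\ge0$.
Taking the inner product of the vector in \eqref{eq:scaled} with $\tilde\theta$ gives
\[
    \sigma\|\tilde\theta\|_2^2\le(\|\tilde Z\|_2\|\tilde y\|_2+1)\|\tilde\theta\|_2,
\]
and hence $\|\beta\|_2\le C\delta^2$.

Near zero, the function $\psi(|x|)-|x|$ is continuously differentiable with derivative $O(|x|)$.
For $\delta\le1/C$, the vector $s$ is thus within $C\delta^2$ of a subgradient of the $\ell_1$ norm at $\beta$, which is also a subgradient at $\tilde\beta$.
After decreasing $\delta$ if necessary, $E_\Lambda$ has a subgradient of norm at most $2\delta$ at $\tilde\theta$.
By strong convexity, $\tilde\theta$ is within $2\delta/\sigma$ of the minimizer of $E_\Lambda$.

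Choose $\delta=2^{-\mathrm{poly}}$ so small that, in addition, the residuals of these two points differ by at most $1/4$ in the maximum norm and their coefficient vectors differ by at most $1/8$ in the $\ell_1$ norm.
The second inequality in \eqref{eq:scaled} then implies \eqref{eq:stable} for the minimizer.
By Lemma \ref{lemma:lasso}, the vector $(\chi_l(2\underline\lambda\beta/\delta^2))_{l\in[m]}$ is within $3/8$ of a locally optimal cut, and rounding recovers that cut.
\end{proof}

\end{document}
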